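\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\KL}[2]{\mathrm{KL}(#1\Vert #2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cstar}{C_*^p}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

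\title{\bf Diagonal Dominance and a Short Proof of\\ Fast Convergence of On-policy DPO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Yun, Lee and Jun showed that on-policy direct preference optimization (DPO) over linear softmax policies converges geometrically, down to a statistical error that does not depend on the initial coverage. We give a short, self-contained proof whose only probabilistic tools are Markov's inequality and the union bound. The key observation is that, at every batch size where the one-step error bound is nontrivial, the whitened sample covariance is diagonally dominant with high probability. First-order optimality then controls each update, and a single induction gives the theorem. No covering argument, symmetrization, matrix concentration or fixed-point analysis is needed. The resulting bound is slightly sharper and holds simultaneously over batch sizes. Separately, we show that a side condition used implicitly in the original proof, for the nonconvex form of its growth assumption, cannot be dropped.
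\end{abstract}

\section{Introduction}

Direct preference optimization \citep{rafailov} fits a language model to pairwise comparisons. Its on-policy version draws each batch of responses from the most recent model \citep{guo}. \citet{kim} explained the benefit of doing so by their \emph{coverage improvement principle}: a more accurate policy produces more informative comparisons, and these produce a still more accurate policy. Their main result (Theorem~3.2 of that paper) says that once the batch size passes a coverage threshold, the error decays geometrically until it reaches a coverage-free floor.

Their proof controls the likelihood uniformly over the parameter space. It combines a net, a symmetrization inequality from \citet{foster}, a Hellinger bound and discretization estimates to bound the error in preference probabilities. A two-radius inequality for the sigmoid turns this into a parameter bound, which an infinite sequence of refinements then tightens. Finally, the resulting nonlinear recursion is analyzed through its level sets.

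\paragraph{Our contributions.} We prove the theorem without any of these steps.
\begin{itemize}
\item In Proposition~\ref{prop:step}, we bound the error of one update using $d^2+d$ scalar averages, none of which depends on the estimator. They are the entries of the whitened sample covariance and of the score at the true parameter. One elementary tail bound handles them all.
\item In Theorem~\ref{thm:main}, we deduce fast convergence by induction along explicit radii. We recover the original error bound with its constants, gain a factor $\eta^2$ in the floor, and do not use the hypothesis $\sqrt{\Cstar(R)}\gtrsim1/\gamma$.
\item In Section~\ref{sec:growth}, we identify a condition which the original proof uses but its statement omits, and show that the algorithm can stall without it. This example plays no part in the convergence proof.
\end{itemize}
Appendix~\ref{app:proof} contains the entire proof of the theorem. Appendix~\ref{app:related} describes earlier work and the ideas we take from it.

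\section{Formalization of Alignment}

We work in the setting of \citet{kim}.

\paragraph{Notation.} The prompt set $\cX$ and response set $\cA$ are finite, and prompts have law $\cD$. We write $\sigma(t)=1/(1+e^{-t})$, and $B_p(\theta,r)$ for a closed $L^p$-ball in $\RR^d$. The symbols $\vee,\wedge$ denote maximum and minimum. The KL divergence between two policies is averaged over $x\sim\cD$.

\paragraph{Policy class.} Fix $\gamma,R>0$, $p\in[1,2]$, a base policy $\pi_0$, and features $\phi:\cX\times\cA\to\RR^d$ with $\norm{\phi}_2\le1$. The linear softmax policies are
\[
\pi_\theta(a\mid x)=\pi_0(a\mid x)\,e^{\theta^\top\phi(x,a)-A_x(\theta)},\qquad
A_x(\theta):=\ln\E_{a\sim\pi_0(x)}\,e^{\theta^\top\phi(x,a)}.
\]

\begin{ass}[Bradley-Terry model]\label{ass:bt}
Given $x$, the response $a^1$ is preferred to $a^2$ with probability $\sigma(r^*(x,a^1)-r^*(x,a^2))$, for some reward function $r^*$.
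\end{ass}

\begin{ass}[Realizability]\label{ass:real}
The target $\pi^*\propto\pi_0e^{r^*/\gamma}$ equals $\pi_{\theta^*}$ with $\norm{\theta^*}_p\le R$.
\end{ass}

\paragraph{Generalized coverage.} Let $\VV(\pi):=\E_{x\sim\cD}\Cov_{a\sim\pi(x)}(\phi(x,a))$. The local coverage $\Cstar(r)$ is the least $C$ such that
\[
\VV(\pi^*)\preceq C\,\VV(\pi_\theta)\qquad\text{for all }\theta\in B_p(\theta^*,r).
\]

\begin{ass}\label{ass:lambda}
There is $\lambda>0$ with $\VV(\pi^*)\succeq\lambda\bI$.
\end{ass}

Thus $\Cstar$ is nondecreasing with $\Cstar(0)=1$. Also $\lambda\le1/d$, because $\tr\VV(\pi^*)\le1$.

\begin{ass}[Growth of coverage]\label{ass:growth}
One of the following holds.
\begin{itemize}
\item[\upshape(a)] The function $\sqrt{\Cstar}$ is convex on $[0,R]$. In this case set $\kappa:=1$.
\item[\upshape(b)] For some $\kappa\ge1$, the set $\{r\in(0,R]:\Cstar(r)/r^2\le\kappa\Cstar(R)/R^2\}$ is an interval, and $\kappa\Cstar(R)/R^2\ge e^2$.
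\end{itemize}
\end{ass}

In \citet{kim}, the last inequality in (b) enters through the proof and is not written in the assumption. Without it the theorem is false; see Section~\ref{sec:growth}.

\section{Fast Convergence of On-policy DPO}

\paragraph{On-policy DPO.} Let $\Theta$ be any closed convex set with $\theta^*\in\Theta\subseteq B_2(0,R)$. This covers both domains used by \citet{kim}, namely $B_2(0,R)$ and $B_p(0,R)$. A \emph{batch} $D$ from a policy $\pi$ consists of $n$ independent samples $x\sim\cD$, $(a^1,a^2)\sim\pi(x)^{\otimes2}$. Each pair is ordered into a winner $a^+$ and a loser $a^-$ according to Assumption~\ref{ass:bt}. For linear softmax policies the DPO loss is
\[
\cL(\theta;D)=-\sum_{(x,a^+,a^-)\in D}\ln\sigma\big(\gamma\theta^\top(\phi(x,a^+)-\phi(x,a^-))\big).
\]
The algorithm starts at $\htheta_0=0$. In round $k=0,\dots,K-1$ it draws a fresh batch $D_k$ from $\hpi_k:=\pi_{\htheta_k}$ and selects $\htheta_{k+1}\in\argmin_{\theta\in\Theta}\cL(\theta;D_k)$.

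\subsection{Convergence Analysis}

We begin with one update. The following bound holds for every batch size.

\begin{prop}[One-step error]\label{prop:step}
Let Assumptions~\ref{ass:bt} and~\ref{ass:real} hold. Let $D$ be a batch of size $n$ from a linear softmax policy $\pi$ with $\VV(\pi)\succeq\mu\bI$, $\mu>0$. For any $\ell>0$, with probability at least $1-4d^2e^{-\ell}$, every $\htheta\in\argmin_{\theta\in\Theta}\cL(\theta;D)$ satisfies
\begin{equation}\label{eq:step}
\norm{\htheta-\theta^*}_2^2\le\frac{e^{4\gamma R}}{\gamma^2}\cdot\frac{32d\ell}{\mu n}.
\end{equation}
\end{prop}

The bound exceeds the squared diameter of $\Theta$ unless $n\ge32d\ell/\mu$. That many samples suffice to control the sample covariance one entry at a time, so no estimate uniform over directions or parameters is required. Iterating Eq.\,\eqref{eq:step} gives the main result.

\begin{thm}[Fast convergence of on-policy DPO]\label{thm:main}
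Let Assumptions~\ref{ass:bt}--\ref{ass:growth} hold. Given $\eta,\delta\in(0,1)$ and an integer $K\ge1$, put
\[
L_n:=\ln\frac{9\gamma RKn}{\delta},\qquad
\xi_n:=\frac{52e^{4\gamma R}d^{2/p}}{\lambda\eta^2n}\,L_n.
\]
With probability at least $1-\delta$, simultaneously for all $n$ with $L_n\ge1$ and
\begin{equation}\label{eq:batch}
\xi_n\le\frac{\gamma^2R^2}{5\kappa}\cdot\frac{1}{\Cstar(R)},
\end{equation}
on-policy DPO with batch size $n$ satisfies
\begin{equation}\label{eq:main}
\KL{\hpi_K}{\pi^*}\le\norm{\htheta_K-\theta^*}_p^2
\le\frac{5\eta^2}{\gamma^2}\xi_n\vee R^2\eta^{2K}
\le\frac{e^2}{\gamma^2}\xi_n\vee R^2\eta^{2K}.
\end{equation}
The same bounds hold for $\KL{\pi^*}{\hpi_K}$.
\end{thm}

\begin{rmk}[Comparison with the original statement]
\citet{kim} assume $\sqrt{\Cstar(R)}\wedge R\gtrsim1/\gamma$ and $\xi_n\lesssim1/\Cstar(R)$, and obtain the last bound in Eq.\,\eqref{eq:main}. If $\gamma R\ge c$, then Eq.\,\eqref{eq:batch} follows from their condition $\xi_n\lesssim1/\Cstar(R)$ with hidden constant $c^2/(5\kappa)$. In case (b), their proof needs the same factor $1/\kappa$. The requirement $L_n\ge1$ only rules out a degenerate logarithm. It holds for every $n$ when $\gamma R\ge1/3$. In general it follows from $3\gamma Rn\ge1$, which their bound $(3\gamma Rn)^d$ on the size of a net presupposes.
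\end{rmk}

\subsection{The Growth Condition}\label{sec:growth}

In case (b), \citet[Appendix~B.2]{kim} set $\xi=\eta^2\xi_n/\gamma^2$ and choose $\eta'$ with $(\eta')^2/\xi=\kappa\Cstar(R)/R^2$. They then require $\xi\le(\eta')^2/e^2$. This is exactly the inequality $\kappa\Cstar(R)/R^2\ge e^2$ in Assumption~\ref{ass:growth}(b). The interval condition alone does not suffice, whatever the hidden constants.

\begin{prop}[Stalling under the interval condition alone]\label{prop:stall}
Fix $c\ge1$. For all large $R$ there is an instance satisfying Assumptions~\ref{ass:bt}--\ref{ass:lambda} with $d=1$, $\lambda=1/3$, $\gamma=c/R$ and $\sqrt{\Cstar(R)}\wedge R=c/\gamma$, in which the set in Assumption~\ref{ass:growth}\textup{(b)} is an interval for $\kappa=5/4$, and the following holds. Take $\eta=\delta=1/2$, $K=\lceil\log_2R\rceil$ and $n=\lceil R^2\ln^2R\rceil$. As $R\to\infty$, we have $\xi_n\Cstar(R)\to0$ and the last bound in Eq.\,\eqref{eq:main} is eventually at most $1$. Yet $|\htheta_K-\theta^*|^2\ge R$ with probability tending to $1$.
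\end{prop}

\section{Conclusion}

Fast convergence of on-policy DPO follows from a scalar tail bound, first-order optimality and an induction. The factor $d$ in the error bound is what permits this: it already pays for estimating the covariance entrywise. Our argument uses the linear parametrization, whereas the likelihood method of \citet{kim} remains the natural one for general function classes.

\appendix

\section{Related Work}\label{app:related}

\subsection{Theory of on-policy preference learning}

The theorem, the notion of local coverage used here, and the plan of iterating a one-step bound are due to \citet{kim}. Theirs is the only earlier proof of the theorem that we know of. They also use the standard facts about exponential tilts in Lemma~\ref{lem:tilt}, which we reprove. More recently, \citet{huang} studied how coverage collapses or is preserved under policy optimization methods such as PPO.

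\subsection{Estimation from pairwise comparisons}

Comparing the score with the curvature of the loss is a classical way to analyze maximum likelihood. Step~3 below is this argument, as used for Bradley-Terry models by \citet{shah} and \citet[Lemma~3.1]{zhu}, and for DPO by \citet{chowdhury}. Finer results for the unconstrained estimator are given by \citet{chardon} and \citet{li}.

The bound of \citet{zhu} is in the empirical covariance norm and rests on a tail inequality for quadratic forms \citep{hsu}. One could combine it with the matrix Chernoff inequality \citep{tropp} to get an estimate like Proposition~\ref{prop:step}. We replace both tools by Lemma~\ref{lem:tail}, a textbook form of Bernstein's inequality with a two-line proof. Bounding a random Gram matrix through its entries and Gershgorin's theorem is also a known device; see, e.g., \citet{haupt}. It needs a factor $d$ more samples than matrix Chernoff. Our observation is that this loss costs nothing here.

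\section{Analysis of On-policy DPO}\label{app:proof}

\subsection{Proof of Proposition~\ref{prop:step}}

We may assume $n\ge32d\ell/\mu$. Otherwise Eq.\,\eqref{eq:step} follows from $\norm{\htheta-\theta^*}_2\le2R\le e^{2\gamma R}/\gamma$. Write $\E_n$ for the average over the batch.

\paragraph{Step 1: Whitening.} For one sample, set
\[
w:=\phi(x,a^1)-\phi(x,a^2),\qquad
\eps:=\mathbf{1}\{\text{the first response wins}\}-\sigma(\gamma w^\top\theta^*).
\]
By Assumptions~\ref{ass:bt} and~\ref{ass:real}, $\eps$ is a centered Bernoulli variable given $w$. So $|\eps|\le1$, $\E[\eps\mid w]=0$ and $\E[\eps^2\mid w]\le1/4$. The responses are i.i.d.\ given $x$, hence $\Sigma:=\E[ww^\top]=2\VV(\pi)\succeq2\mu\bI$. As $\norm{w}_2\le2$, the vector $v:=\Sigma^{-1/2}w$ satisfies
\[
\E[vv^\top]=\bI,\qquad\norm{v}_2^2\le2/\mu.
\]

\paragraph{Step 2: Entrywise estimates.} Let $g:=\E_n[\eps v]$ and $M:=\E_n[vv^\top]-\bI$. Apply Lemma~\ref{lem:tail} to the $d$ variables $2\sqrt{\ell/n}\,\eps v_i$ and the $d^2$ variables $\mu v_iv_j/8$, all of which lie in $[-1,1]$. The former have mean zero and second moment at most $\ell/n$. With probability at least $1-4d^2e^{-\ell}$, we get for all $i,j$
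\[
|g_i|\le\sqrt{\frac{\ell}{n}},\qquad
|M_{ij}|\le\frac{\mu}{8}\E[v_i^2v_j^2]+\frac{8\ell}{\mu n}.
\]
Therefore $\norm{g}_2^2\le d\ell/n$, and each row of $M$ satisfies
\[
\sum_{j=1}^d|M_{ij}|\le\frac{\mu}{8}\E\big[v_i^2\norm{v}_2^2\big]+\frac{8d\ell}{\mu n}\le\frac14+\frac14.
\]
No eigenvalue exceeds the largest absolute row sum in modulus, so $\E_n[vv^\top]\succeq\frac12\bI$.

\paragraph{Step 3: First-order optimality.} Put $h:=\Sigma^{1/2}(\htheta-\theta^*)$, so that $v^\top h=w^\top(\htheta-\theta^*)$. Since $\Theta$ is convex, $\nabla\cL(\htheta;D)^\top(\htheta-\theta^*)\le0$. After division by $\gamma n$ this reads
\[
\E_n\Big[\big(\sigma(\gamma w^\top\htheta)-\sigma(\gamma w^\top\theta^*)\big)\,v^\top h\Big]\le g^\top h.
\]
Both arguments of $\sigma$ lie in $[-2\gamma R,2\gamma R]$, where $\sigma'(t)=e^{-|t|}/(1+e^{-|t|})^2\ge\frac14e^{-2\gamma R}$. By Step~2 and the mean value theorem,
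\[
\frac{\gamma}{8}e^{-2\gamma R}\norm{h}_2^2
\le\frac{\gamma}{4}e^{-2\gamma R}\,\E_n\big[(v^\top h)^2\big]
\le g^\top h\le\sqrt{\frac{d\ell}{n}}\,\norm{h}_2.
\]
Hence $2\mu\norm{\htheta-\theta^*}_2^2\le\norm{h}_2^2\le64e^{4\gamma R}d\ell/(\gamma^2n)$, which is Eq.\,\eqref{eq:step}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an admissible $n$ and define
\[
\rho^2:=5\eta^2\xi_n/\gamma^2,\qquad r_k:=\rho\vee R\eta^k.
\]
Eq.\,\eqref{eq:batch} says $\kappa\Cstar(R)\rho^2\le\eta^2R^2$. In particular, $r_k\le R$ for all $k$.

We show by induction that $\norm{\htheta_k-\theta^*}_p\le r_k$. For $k=0$ this is Assumption~\ref{ass:real}. If it holds at round $k$, then $\VV(\hpi_k)\succeq\mu\bI$ with $\mu=\lambda/\Cstar(r_k)$. Apply Proposition~\ref{prop:step} conditionally on the past, with $\ell=2L_n$. Using $\norm{\cdot}_p^2\le d^{2/p-1}\norm{\cdot}_2^2$, then $64/52\le5/4$, then Lemma~\ref{lem:growth}, we obtain
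\[
\norm{\htheta_{k+1}-\theta^*}_p^2
\le\frac{64}{52}\,\frac{\eta^2\xi_n}{\gamma^2}\,\Cstar(r_k)
\le\frac{\rho^2}{4}\,\Cstar(r_k)
\le\rho^2\vee\eta^2r_k^2=r_{k+1}^2.
\]
At $k=K$ this gives the parameter bound in Eq.\,\eqref{eq:main}. Both KL bounds follow from Lemma~\ref{lem:tilt} and $\norm{\cdot}_2\le\norm{\cdot}_p$.

It remains to add the failure probabilities. Since $\lambda\le1/d$ and $L_n\ge1$, every admissible $n$ satisfies $d^2/n\le\xi_n\le\gamma^2R^2$. Thus $n\ge n_0:=\lceil d^2/(\gamma R)^2\rceil$, and the total over all rounds and all admissible $n$ is at most
\[
\sum_{n\ge n_0}4d^2K\Big(\frac{\delta}{9\gamma RKn}\Big)^2
\le\frac{4d^2\delta}{81\gamma^2R^2}\cdot\frac{2}{n_0}\le\delta.
\]
This proves the theorem. \qed

\subsection{Auxiliary Results}

\begin{lemma}[Scalar tail bound]\label{lem:tail}
Let $\E_nY$ be the average of $n$ independent copies of a variable $Y\in[-1,1]$. For $\ell>0$, with probability at least $1-2e^{-\ell}$, we have $|\E_nY-\E Y|\le\E Y^2+\ell/n$.
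\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\E e^{n\E_nY}\le e^{n(\E Y+\E Y^2)}$. Apply Markov's inequality, and repeat with $-Y$.
\end{proof}

\begin{lemma}[Exponential tilts]\label{lem:tilt}
For all $\theta,\theta'$ and $r\ge0$, we have $\KL{\pi_\theta}{\pi_{\theta'}}\le\frac12\norm{\theta-\theta'}_2^2$ and $\Cstar(r)\le e^{2r}$.
\end{lemma}

\begin{proof}
The gradient and Hessian of $A_x$ at $\theta$ are the mean and covariance of $\phi$ under $\pi_\theta(x)$. So $\norm{\nabla A_x}_2\le1$ and $\nabla^2A_x\preceq\bI$. The divergence at $x$ equals $A_x(\theta')-A_x(\theta)-\nabla A_x(\theta)^\top(\theta'-\theta)$, and Taylor's theorem gives the first claim. For $\theta\in B_p(\theta^*,r)$, the gradient bound gives $\pi^*\le e^{2r}\pi_\theta$ pointwise. The variance of $u^\top\phi$ is $\min_b\E(u^\top\phi-b)^2$, so $\VV(\pi^*)\preceq e^{2r}\VV(\pi_\theta)$.
\end{proof}

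\begin{lemma}[Quadratic envelope]\label{lem:growth}
Under Assumption~\ref{ass:growth}, put $Q:=\kappa\Cstar(R)/R^2$. Then $\Cstar(r)\le4(1\vee Qr^2)$ for all $r\in[0,R]$.
\end{lemma}

\begin{proof}
In case (a), $\sqrt{\Cstar}$ lies below its chord, so $\sqrt{\Cstar(r)}\le1+r\sqrt{Q}$. In case (b), use $\Cstar(r)\le e^{2r}$ and $Q\ge e^2$. For $r\le\frac12$ we get $\Cstar(r)\le4$, and for $\frac12\le r\le1$ we get $\Cstar(r)\le Q\le4Qr^2$. For $r\ge1$, the interval contains both $1$ and $R$, hence also $r$.
\end{proof}

\section{Proof of Proposition~\ref{prop:stall}}

Throughout, $R$ is large and implied constants may depend on $c$. Let $\cX=\{1,2\}$ with $\cD=(\frac13,\frac23)$, and let $\cA=\{\pm1\}$. Set
\[
\phi(1,a)=a,\qquad\phi(2,a)=a/R,\qquad\Theta=[-R,R],\qquad\theta^*=R/2.
\]
Take $r^*=\gamma\theta^*\phi$ and $\pi_0\propto e^{-\theta^*\phi}$, so that $\pi^*$ is uniform.

\paragraph{Step 1: Computing the coverage.} For $r=|\theta-\theta^*|$ we have
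\[
\VV(\pi_\theta)=\tfrac13\big(\sech^2r+2R^{-2}\sech^2(r/R)\big).
\]
This decreases in $r$, and $\lambda=1/3$ is valid. With $f(t):=t^2\sech^2t$, it follows that
\[
\frac{\Cstar(r)}{r^2}=\frac{1+2R^{-2}}{G(r)},\qquad G(r):=f(r)+2f(r/R).
\]
Since $G(R)\to2\sech^21\in(0.83,0.85)$, we have $R^2\le\Cstar(R)\le2R^2$. Moreover $\xi_n=O(1/(R^2\ln R))$ and $R^2\eta^{2K}\le1$. This gives the claims about $\xi_n\Cstar(R)$ and Eq.\,\eqref{eq:main}.

For $\kappa=5/4$, the set in Assumption~\ref{ass:growth}(b) is $\{r:G(r)\ge\frac45G(R)\}$. From $\cosh t\ge1+t^2/2$ we get $f(t)\le\frac12\wedge t^2$, so $G\le\frac58<\frac45G(R)$ on $[0,R/4]$. Next, $f'(t)=2t\,(1-t\tanh t)\sech^2t$ is bounded below by a positive constant on $[\frac14,1]$, and is exponentially small in $R$ on $[R/4,R]$. Hence $G'(r)=f'(r)+\frac2Rf'(r/R)>0$ on $[R/4,R]$, and the set is an interval.

\paragraph{Step 2: Stalling of the iterates.} Condition on the past and suppose $r:=|\htheta_k-\theta^*|\ge\sqrt R$, as is true for $k=0$. Only samples with $a^1\ne a^2$ affect the minimizer. A sample is of this kind with prompt~1 with probability $\frac16\sech^2r\le e^{-2\sqrt R}$. It is of this kind with prompt~2 with probability $\frac13\sech^2(r/R)\ge\frac13\sech^2\frac32>0.06$. By a union bound and Chebyshev's inequality, with probability $1-O(1/R)$ there are no such samples with prompt~1, and there are $N\in[n/20,n]$ with prompt~2.

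Condition further on unlabeled pairs with this property. The number $S$ of the $N$ comparisons won by $+1$ is binomial with success probability $q=\sigma(2c\theta^*/R^2)\to\frac12$. If $|\htheta_{k+1}-\theta^*|<\sqrt R$, the minimizer is interior and solves $\sigma(2c\htheta_{k+1}/R^2)=S/N$. This forces $|S-Nq|\le cNR^{-3/2}$. Each value of $S$ has probability $O(N^{-1/2})$, so this event has probability
\[
O\big(N^{1/2}R^{-3/2}+N^{-1/2}\big)=O\big(R^{-1/2}\ln R\big).
\]
Summing over the $K=O(\ln R)$ rounds, all iterates stay at distance at least $\sqrt R$ from $\theta^*$ with probability $1-O(R^{-1/2}\ln^2R)$. \qed

\end{document}
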